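\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\title{A dichotomy for black-box simulation of infinitely divisible laws with known radial measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\tp}{^\intercal}
\newcommand{\bl}{d_{\mathrm{BL}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bt}{{\bm{\theta}}}
\newcommand{\bmu}{\bm{\mu}}
\DeclareMathOperator{\dist}{dist}
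\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
We study how many evaluations of a characteristic function on $\R^d$ are needed to simulate one random vector up to a fixed small error in the bounded Lipschitz metric. For every distribution on the unit sphere, $O(d^3)$ evaluations with $O(d\log d)$ correct digits suffice on average. We then consider infinitely divisible laws whose L\'evy measure is the product of a known radial measure and an arbitrary unknown spectral probability measure. For exponentially tempered, truncated and layered stable radial measures with indices in $(0,2)$, $O(d^3)$ evaluations of the same precision again suffice. For the $\alpha$-stable radial measure, $0<\alpha<2$, every algorithm needs at least $1.05^d$ evaluations in the worst case when $d$ is large, even if it is adaptive and randomized and all evaluations are exact. A matching upper bound shows that the complexity in the stable case is $e^{\Theta(d)}$.
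\end{abstract}

KEYWORDS: Characteristic function, curse of dimensionality, stable distribution, simulation algorithm

\section{Introduction}

Many multivariate distributions are specified through their characteristic function and have no tractable density. The increments of L\'evy processes are the leading example \cite{sato,cont}. To use such a model in a Monte Carlo study, one would like to turn evaluations of the characteristic function into random vectors. Fourier inversion does so at a cost that grows exponentially with the dimension $d$. It is natural to ask whether this growth is a defect of the method or a property of the problem.

In dimension one, there are exact generators under integrability or shape conditions \cite{devroye1986,barabesi} and approximate generators with error bounds \cite{chen}. In higher dimensions, tensor-train methods make inversion feasible when the transform is compressible \cite{mikkelsen,arenstein}. Br\"uck \cite{brueck} proposed to avoid inversion by training a generative neural network on a loss that only involves values of the characteristic function. His main intended application is the simulation of L\'evy processes in high dimensions, and his test case from this class is the multivariate stable law. His guarantee is stated in a Maximum-Mean-Discrepancy (MMD) metric. Since the passage from a small MMD to a small error for Lipschitz functionals depends on the dimension, it leaves the above question open.

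This paper studies the question for the infinitely divisible laws $P_{\rho,\Lambda}$ with characteristic function $\exp(\Psi)$, where
\begin{align}
\Psi(\bz)=\int_{S}\int_0^\infty\big(e^{ir\bz\tp\bu}-1-ir\bz\tp\bu\,\id_{\{r\leq1\}}\big)\,\rho(\rmd r)\,\Lambda(\rmd\bu). \label{eqlevy}
\end{align}
Here $S$ is the Euclidean unit sphere of $\R^d$. The radial measure $\rho$ on $(0,\infty)$ satisfies $\int\min(1,r^2)\rho(\rmd r)<\infty$, does not depend on $d$ and is known. The spectral measure $\Lambda$ is an arbitrary unknown probability measure on $S$ and carries the entire dependence structure. The choice $\rho(\rmd r)=r^{-1-\alpha}\rmd r$ gives $\alpha$-stable laws, and $\rho(\rmd r)=e^{-br}r^{-1-\alpha}\rmd r$ gives tempered stable laws \cite{rosinski} with the same tempering in all directions.\\

\textbf{Contribution:} Fix a sufficiently small error in the bounded Lipschitz metric. We show that every distribution on $S$ can be simulated from an expected number of $O(d^3)$ high-precision evaluations of its characteristic function. The same holds for $P_{\rho,\Lambda}$ under a condition on $\rho$ alone, which is satisfied for every exponential tempering rate $b>0$. For $b=0$, we prove that $e^{\Theta(d)}$ evaluations are necessary and sufficient in the worst case over $\Lambda$, even if the evaluations are exact.\\

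We are not aware of an earlier polynomial bound for these classes, or of an earlier lower bound for the black-box simulation of stable laws. The two cases have the same parameter $\Lambda$, and the tempered laws converge to the stable ones as $b\to0$. Neither the size of the model nor the weight of its tails explains the gap: it also opens if one changes the index of the small jumps and keeps the large jumps as they are.

Our generator is a form of stochastic localization \cite{eldan}. This technique was turned into a sampling method in \cite{ams,montanari}, and Anari et al.\ \cite{anari} use it to sample on the Boolean cube from an oracle for the Laplace transform. A discrete-time scheme based on exponential tilts is studied in \cite{gu}. What we add is a version on the sphere without discretization error, and a way to drive it with the characteristic function of $P_{\rho,\Lambda}$. The closest relative of our lower bound is the result of Agarwal and Bl\"aser \cite{agarwal} that computing marginals from a circuit for a generating function is \#P-hard for variables with four values, while it is tractable for binary ones. Our bound concerns sampling and needs no complexity assumption; see \cite{chewi} for such bounds with density oracles. Its proof combines the matrix rank method of algebraic complexity \cite{nisan} with the likelihood ratio calculation used for the Gaussian mechanism in differential privacy \cite{mironov}.

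Section \ref{secconstr} constructs the generator. Section \ref{secguar} states its guarantees and the lower bounds. Section \ref{secex} gives examples and Section \ref{secconc} discusses limitations and open questions. The proofs are in Appendices \ref{appupper}--\ref{appprec}.

\section{Construction of the generator}
\label{secconstr}

Throughout, $d\geq2$, $|\cdot|$ is the Euclidean norm, $\sigma$ is the uniform distribution on $S$, and $\Phi_P$ is the characteristic function of a probability measure $P$. A \emph{black box of tolerance $\tau\geq0$} for $P$ is a measurable function $\tilde\Phi$ with $\sup_{\bz}|\tilde\Phi(\bz)-\Phi_P(\bz)|\leq\tau$. An \emph{algorithm} evaluates the black box at finitely many points of $\R^d$ and then returns a vector. Each of its decisions may depend measurably on a random seed and on all earlier answers. If its output has law $Q$, its \emph{error} is
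$$\bl(Q,P):=\sup\Big\{\Big|\int f\,\rmd Q-\int f\,\rmd P\Big|\ :\ f:\R^d\to[0,1]\text{ is $1$-Lipschitz}\Big\}.$$
Training a generative model on values of $\Phi_P$ and then drawing from it once is an algorithm in this sense.

We treat two cases in parallel. In the \emph{spherical case} the target is a distribution $\Lambda$ on $S$, and in the \emph{L\'evy case} it is $P_{\rho,\Lambda}$. In both cases the main task is to simulate from $\Lambda$.

\subsection{A random walk driven by the Laplace transform}

Define
$$Z(\bt):=\int_S e^{\bt\tp\bu}\Lambda(\rmd\bu),\qquad c_d:=\int_S e^{v_1}\sigma(\rmd\bv),\qquad a_d:=c_d^{-1}\int_S v_1e^{v_1}\sigma(\rmd\bv).$$
Let $\bU\sim\Lambda$ and, given $\bU$, let $\bV_1,\bV_2,\ldots$ be i.i.d.\ with $\sigma$-density $\exp(\bv\tp\bU)/c_d$. The normalizing constant does not depend on $\bU$, because $|\bU|=1$. Therefore $(\bV_1,\ldots,\bV_j)$ has the joint density $Z(\bv_1+\dots+\bv_j)/c_d^j$. It follows that $\bt_j:=\bV_1+\dots+\bV_j$ is a Markov chain whose step from $\bt$ has the $\sigma$-density
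\begin{align}
\bv\mapsto \frac{Z(\bt+\bv)}{c_dZ(\bt)}. \label{eqstep}
\end{align}
This density does not involve $\bU$. It can be sampled by rejection, since $Z(\bt+\bv)/Z(\bt)\in[e^{-1},e]$. On the other hand, $\e[\bV_j\mid\bU]=a_d\bU$, so $\bt_n/(na_d)\to\bU$. Hence the direction in which the walk escapes has law $\Lambda$, whatever the number of modes of $\Lambda$.

For accuracy parameters $\delta,\eta\in(0,1)$ we set
\begin{align}
n:=\Big\lceil\frac{4d^2}{\delta^2}\Big\rceil,\quad T:=\frac{2n}{d}+\sqrt{\frac n\eta},\quad \omega:=\frac{\eta}{25n},\quad K:=\Big\lceil5(T+1)+\log_2\frac2\omega\Big\rceil. \label{eqparam}
\end{align}
The walk makes $n$ steps and is abandoned if it leaves the ball of radius $T$. We need an approximation $\hat Z$ with relative error $\omega$ on the ball of radius $T+1$.

\subsection{Construction of the acceptance probabilities}

Write $M_k(\bt):=\int_S(\bt\tp\bu)^k\Lambda(\rmd\bu)$, so that $Z=\sum_k M_k/k!$. In the spherical case, the $M_k$ can be read off the derivatives of $\Phi_\Lambda$ along rays. In the L\'evy case, $\Psi$ need not be smooth at the origin, and we first remove its self-similar part. Let $\rho^{(2)}$ be the image of $\rho$ under $r\mapsto2r$, and consider the signed Radon measure
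$$\rho_\beta:=\rho^{(2)}-2^\beta\rho\quad\text{on }(0,\infty).$$

\begin{ass}
\label{ass1}
There is a $\beta\geq0$ such that, for all integers $k\geq2$,
$$\bar m_k:=\int r^k|\rho_\beta|(\rmd r)<\infty\qquad\text{and}\qquad m_k:=\int r^k\rho_\beta(\rmd r)\neq0.$$
\end{ass}

\begin{rem}
\label{remmoments}
Every $\rho\neq0$ with finite moments of all orders $k\geq2$ satisfies Assumption \ref{ass1} with $\beta=0$, since then $m_k=(2^k-1)\int r^k\rho(\rmd r)$. The $\alpha$-stable radial measure does not satisfy it: $\rho_\alpha=0$, and $\bar m_2=\infty$ for $\beta\neq\alpha$.
\end{rem}

For $\bt\in S$ and $t\in\R$, put $f_\bt(t):=\Phi_\Lambda(t\bt)$ and $m_k:=\bar m_k:=1$ in the spherical case. In the L\'evy case put
$$f_\bt(t):=\Psi(2t\bt)-2^\beta\Psi(t\bt).$$
Up to a term linear in $t$, this equals $\iint(e^{irt\bt\tp\bu}-1-irt\bt\tp\bu)\rho_\beta(\rmd r)\Lambda(\rmd\bu)$. In both cases, differentiation under the integral sign gives
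\begin{align}
f_\bt^{(k)}(0)=i^km_kM_k(\bt),\qquad \sup_t|f_\bt^{(k)}(t)|\leq\bar m_k\qquad(k\geq2). \label{eqderiv}
\end{align}

Fix a small $h\in(0,1]$, to be specified in Lemma \ref{lemupper}. Compute $f_\bt$ from the black box at the nodes $hj/(2K)$, $0\leq j\leq2K$, using the principal logarithm in the L\'evy case. Let $I_\bt$ be the polynomial of degree at most $2K$ that interpolates these values, and define
$$\hat M_k(\bt):=\Re\big(I_\bt^{(k)}(0)/(i^km_k)\big),\qquad 2\leq k\leq K.$$
We extend $\hat M_k$ to $\R^d$ by $\hat M_k(t\bt):=t^k\hat M_k(\bt)$ for $t\geq0$. The mean $\bmu:=\int\bu\,\Lambda(\rmd\bu)$ is not covered by (\ref{eqderiv}). However, $u_l=\sum_ju_lu_j^2$ on $S$, so that
\begin{align}
\mu_l=\frac16\sum_{j=1}^d\big(M_3(\bm e_l+\bm e_j)+M_3(\bm e_l-\bm e_j)-2M_3(\bm e_l)\big), \label{eqmean}
\end{align}
where the $\bm e_j$ are the coordinate vectors. Replacing $M_3$ by $\hat M_3$ defines $\hat\bmu$. Finally, we set
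$$\hat Z(\bt):=1+\hat\bmu\tp\bt+\sum_{k=2}^K\frac{\hat M_k(\bt)}{k!}.$$
Once $\hat\bmu$ is known, a value of $\hat Z$ costs at most $2(2K+1)$ evaluations, all on one ray.

\SetKwInput{KWParam}{Requires}
\begin{algorithm}
\SetAlgoLined\LinesNumbered
\KwIn{Black box for $\Lambda$ or for $P_{\rho,\Lambda}$}
\KWParam{The parameters (\ref{eqparam}), the step $h$ and the vector $\hat\bmu$}
Set $\bt=\bm0$\;
\For{$1\leq j\leq n$}{
Draw $\bV\sim\sigma$ and accept it with probability $\hat Z(\bt+\bV)/(3\hat Z(\bt))$, repeating until a draw is accepted\;
Replace $\bt$ by $\bt+\bV$. If $|\bt|>T$, stop and return $\hat\bU=\bm0$\;
}
\KwResult{$\hat\bU=\bt/(na_d)$}
\caption{Simulation of a direction from $\Lambda$}
\label{alg1}
\end{algorithm}

\subsection{From directions to infinitely divisible vectors}

In the L\'evy case, we insert Algorithm \ref{alg1} into the usual truncation of the L\'evy measure \cite[Chapter 6]{cont}. Given $\epsilon\in(0,1)$, choose $0<r_0\leq1\leq r_1$ with $\int_{(0,r_0]}r^2\rho(\rmd r)\leq\epsilon^2/25$ and $\rho((r_1,\infty))\leq\epsilon/5$. Put
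\begin{align}
\lambda:=1+\rho((r_0,r_1]),\quad v:=1+\int_{(r_0,r_1]}r^2\rho(\rmd r),\quad \delta:=\frac{\epsilon}{5\sqrt v},\quad\eta:=\frac{\epsilon}{10\lambda}. \label{eqlambda}
\end{align}
None of these numbers depends on $d$ or $\Lambda$. Draw the points $R_j$ of a Poisson process on $(r_0,r_1]$ with intensity $\rho$. For each point, draw an independent output $\hat\bU_j$ of Algorithm \ref{alg1}, and return
\begin{align}
\hat\bX:=\sum_jR_j\hat\bU_j-\hat\bmu\int_{(r_0,1]}r\,\rho(\rmd r). \label{eqgenerator}
\end{align}

\section{Theoretical guarantees}
\label{secguar}

Our first result needs no assumption on the distribution other than its support.

\begin{thm}
\label{thmsphere}
There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1)$, let $\Lambda$ be any probability measure on $S$, and consider a black box for $\Lambda$ of tolerance $\exp(-Cd\epsilon^{-2}\log(d/\epsilon))$. Then Algorithm \ref{alg1} with $\delta=\epsilon/2$ and $\eta=\epsilon/4$ has error at most $\epsilon$, and its expected number of evaluations is at most $Cd^3\epsilon^{-4}$.
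\end{thm}

\begin{thm}
\label{thmlevy}
Let $\rho$ satisfy Assumption \ref{ass1} and let $\epsilon\in(0,1)$. There is a $\tau=\tau(d,\epsilon,\rho)>0$ such that, for every probability measure $\Lambda$ on $S$ and every black box for $P_{\rho,\Lambda}$ of tolerance $\tau$, the generator (\ref{eqgenerator}) has error at most $\epsilon$. Its expected number of evaluations is at most
$$C\lambda^{3/2}v^2\epsilon^{-4}\,d^3,$$
where $C$ is an absolute constant and $\lambda,v$ are given by (\ref{eqlambda}). If, in addition, for some $A>0$,
\begin{align}
k^{-Ak}\leq|m_k|\leq\bar m_k\leq k^{Ak}\qquad\text{for all }k\geq2, \label{eqgrowth}
\end{align}
then one can take $\log(1/\tau)\leq C(\rho,\epsilon)\,d\log d$.
\end{thm}

The work between evaluations is polynomial as well. For fixed $\epsilon$ and $\rho$, both generators use $O(nK^2)=O(d^4)$ real arithmetic operations on average, provided that $a_d,h,m_2,\ldots,m_K$ and the integrals of $\rho$ above are tabulated and that one can draw from $\rho$ on $(r_0,r_1]$.

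Next, we show that the exclusion of stable laws is not a weakness of our construction. Let $\cN(d,\epsilon,\rho)$ be the infimum of the numbers $N$ for which some algorithm, given an \emph{exact} black box, has error at most $\epsilon$ and makes at most $N$ evaluations in expectation for every target $P_{\rho,\Lambda}$ on $\R^d$. Its computations are not restricted.

\begin{thm}
\label{thmstable}
Let $\rho(\rmd r)=c\,r^{-1-\alpha}\rmd r$ with $\alpha\in(0,2)$ and $c>0$. There are $\epsilon_0>0$ and $d_0$, depending only on $\alpha$ and $c$, such that
$$\cN(d,\epsilon_0,\rho)\geq1.05^d\qquad\text{for all }d\geq d_0.$$
This remains true if only symmetric $\Lambda$ are admitted. Conversely, $\cN(d,\epsilon,\rho)\leq C(\rho,\epsilon)^d$ for every $\epsilon\in(0,1)$.
\end{thm}

Together, Theorems \ref{thmlevy} and \ref{thmstable} classify all monotone modifications of a stable radial measure that settle down rapidly at infinity.

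\begin{cor}
\label{cordich}
Let $\rho(\rmd r)=g(r)r^{-1-\alpha}\rmd r$ be a non-zero radial measure with $\alpha\in(0,2)$. Assume that $g$ is monotone and has a finite limit $g(\infty)$, with $g(r)-g(\infty)=O(r^{-k})$ as $r\to\infty$ for every $k$.
\begin{enumerate}
\item If $g$ is not constant, then $\cN(d,\epsilon,\rho)=O(d^3)$ for every fixed $\epsilon\in(0,1)$.
\item If $g$ is constant, then $\cN(d,\epsilon,\rho)=e^{\Theta(d)}$ for every fixed $\epsilon\in(0,\epsilon_0]$.
\end{enumerate}
\end{cor}

Indeed, $\rho_\alpha(\rmd r)=2^\alpha(g(r/2)-g(r))r^{-1-\alpha}\rmd r$ has constant sign and finite moments of all orders $k\geq2$, and it vanishes only for constant $g$. Thus Assumption \ref{ass1} holds in the first case, and Theorem \ref{thmstable} applies in the second.

Finally, for fixed $\epsilon\leq1/4$, the number of digits in Theorem \ref{thmsphere} is optimal up to the factor $\log d$.

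\begin{prop}
\label{propprec}
For large $d$, no algorithm has error at most $1/4$ and makes at most $2^d$ evaluations in expectation for all distributions on $S$ and all their black boxes of tolerance $1.05^{-d}$.
\end{prop}

\section{Examples}
\label{secex}

\emph{Tempered and truncated stable laws.} Take $g(r)=e^{-br}$ with $b>0$, or $g(r)=\id_{\{r\leq1\}}$. Then the first part of Corollary \ref{cordich} applies. Condition (\ref{eqgrowth}) holds too: its lower bound is automatic when $\rho_\beta\neq0$ has constant sign, and its upper bound follows from the exponential tail. Since $g\leq1$, we may choose $r_0$ and $r_1$ as for $g\equiv1$. The bound on the number of evaluations is then polynomial in $d$ and $1/\epsilon$, \emph{uniformly in $b>0$}. Only the required precision deteriorates as $b\to0$.

\emph{Layered stable laws} \cite{houdre}. Let $\rho$ have density $r^{-1-\alpha'}$ on $(0,1]$ and $r^{-1-\alpha}$ on $(1,\infty)$, where $\alpha\neq\alpha'$ lie in $(0,2)$. Then $\rho_\alpha$ is non-zero, has constant sign and is carried by $(0,2]$. Hence both assertions of Theorem \ref{thmlevy} apply, although the large jumps are exactly those of an $\alpha$-stable law.

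\emph{Other light-tailed laws.} Remark \ref{remmoments} covers the gamma-type measure $e^{-r}r^{-1}\rmd r$, the Dickman measure $\id_{\{r\leq1\}}r^{-1}\rmd r$ and every non-zero $\rho$ with bounded support.

\emph{Neural generators for stable laws.} The procedure of \cite{brueck} evaluates the characteristic function at a batch of frequencies in each epoch. By Theorem \ref{thmstable}, for large $d$ it cannot reach error $\epsilon_0$ for all spectral measures unless the total number of frequencies is at least $1.05^d$. This holds for every architecture, kernel, optimizer and input distribution. In particular, heavy-tailed inputs, which are suggested there to improve the fit of the tails, cannot remove this obstruction. There is no conflict with the guarantee in \cite{brueck}, which concerns the MMD.

\section{Conclusion and Discussion}
\label{secconc}

\subsection{Conclusion}

Given sufficiently precise evaluations, simulation from a characteristic function escapes the curse of dimensionality for all distributions on the sphere. It also does so for the laws (\ref{eqlevy}) under Assumption \ref{ass1}, with no condition on the spectral measure. For stable laws, the curse is unavoidable in the worst case. The proofs indicate the reason. A stable law does not change when mass is moved along rays and suitably reweighted. Its spectral measure can therefore be the projection of a measure that fills a ball, and the outer part of that measure can conceal the inner part.

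\subsection{Discussion}

Our results concern complexity, and we report no numerical experiments. The generator needs multiple-precision evaluations, so it is not suited to characteristic functions that are themselves computed by Monte Carlo integration. The lower bound is asymptotic and says nothing about a particular $\Lambda$ in a moderate dimension. We have not optimized the exponent $3$ or the base $1.05$.

The radial measure must be known and must be the same in all directions. We leave open what happens when it is unknown, and when $g$ in Corollary \ref{cordich} converges slowly. It would also be interesting to know whether the sphere in Theorem \ref{thmsphere} can be replaced by the boundary of an arbitrary known uniformly convex body.

\begin{thebibliography}{99}
\small
\bibitem{agarwal} S.~Agarwal and M.~Bl\"aser. Probabilistic generating circuits -- demystified. arXiv:2404.02912, 2024.
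\bibitem{anari} N.~Anari, Y.~Huang, T.~Liu, T.-D.~Vuong, B.~Xu and K.~Yu. Parallel discrete sampling via continuous walks. \emph{STOC}, 2023.
\bibitem{arenstein} L.~Arenstein and M.~Kastoryano. COS-TT-CHF: A tensor-train characteristic-function COS method for multi-asset option pricing. arXiv:2608.17636, 2026.
\bibitem{ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press, 1997.
\bibitem{barabesi} L.~Barabesi and L.~Pratelli. Universal methods for generating random variables with a given characteristic function. \emph{J. Stat. Comput. Simul.} 85, 2015.
\bibitem{brueck} F.~Br\"uck. Generative neural networks for characteristic functions. arXiv:2401.04778, 2024.
\bibitem{chen} Z.~Chen, L.~Feng and X.~Lin. Simulating L\'evy processes from their characteristic functions and financial applications. \emph{ACM Trans. Model. Comput. Simul.} 22, 2012.
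\bibitem{chewi} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu and S.~Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.
\bibitem{cont} R.~Cont and P.~Tankov. \emph{Financial Modelling with Jump Processes}. Chapman \& Hall/CRC, 2003.
\bibitem{devroye1986} L.~Devroye. An automatic method for generating random variates with a given characteristic function. \emph{SIAM J. Appl. Math.} 46, 1986.
\bibitem{ams} A.~El Alaoui, A.~Montanari and M.~Sellke. Sampling from the Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization. \emph{FOCS}, 2022.
\bibitem{eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
\bibitem{gu} A.~Gu, B.~Shi and K.~Tian. Functional stochastic localization. arXiv:2602.03999, 2026.
\bibitem{houdre} C.~Houdr\'e and R.~Kawai. On layered stable processes. \emph{Bernoulli} 13, 2007.
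\bibitem{mikkelsen} M.~Mikkelsen and M.~Kastoryano. A tensor-train multidimensional inverse Laplace transform. arXiv:2606.06093, 2026.
\bibitem{mironov} I.~Mironov. R\'enyi differential privacy. \emph{IEEE Computer Security Foundations Symposium}, 2017.
\bibitem{montanari} A.~Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.
\bibitem{nisan} N.~Nisan. Lower bounds for non-commutative computation. \emph{STOC}, 1991.
\bibitem{rosinski} J.~Rosi\'nski. Tempering stable processes. \emph{Stochastic Process. Appl.} 117, 2007.
\bibitem{sato} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\end{thebibliography}

\newpage
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\appendix

\section{Proofs of Theorems \ref{thmsphere} and \ref{thmlevy}}
\label{appupper}

We use the L\'evy--It\^o decomposition \cite[Chapter 4]{sato} in the following form. A vector $\bX\sim P_{\rho,\Lambda}$ is the sum of the jumps $r\bu$ over a Poisson process with intensity $\rho\otimes\Lambda$, where the jumps with $r\leq1$ are compensated. Disjoint ranges of $r$ contribute independently. The compensated sum over $r\leq t$ is centered and has second moment $\int_{(0,t]}r^2\rho(\rmd r)$, in every dimension.

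Both theorems follow from the next lemma, which is proved at the end of this section.

\begin{lem}
\label{lemupper}
Consider the spherical case, or the L\'evy case under Assumption \ref{ass1}, with the parameters (\ref{eqparam}). There are $h,\tau>0$, not depending on $\Lambda$, such that the following holds for every black box of tolerance $\tau$.
\begin{enumerate}
\item We have $|\hat\bmu-\bmu|\leq2^{-K}$, and $|\hat Z(\bt)-Z(\bt)|\leq\omega Z(\bt)$ for $|\bt|\leq T+1$.
\item The output $\hat\bU$ of Algorithm \ref{alg1} can be coupled with $\bU\sim\Lambda$ and a vector $\tilde\bU$ such that
$$\e[\tilde\bU\mid\bU]=\bU,\qquad\e|\tilde\bU-\bU|^2\leq\delta^2,\qquad\p(\hat\bU\neq\tilde\bU)\leq2\eta.$$
\item Computing $\hat\bmu$ and running Algorithm \ref{alg1} takes at most $60nK$ evaluations in expectation.
\end{enumerate}
Under (\ref{eqgrowth}) one can take $\tau=K^{-CK}$, where $C$ is absolute in the spherical case and depends only on $\rho$ in the L\'evy case.
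\end{lem}

Since $\log(2/\omega)=O(\sqrt{n/\eta})$, the parameters satisfy
\begin{align}
n=O(d^2\delta^{-2}),\qquad d\leq K=O\big(d\delta^{-2}+d\delta^{-1}\eta^{-1/2}\big). \label{eqsizes}
\end{align}
Moreover, the bounded Lipschitz distance between the laws of two coupled vectors $\bX,\bY$ is at most $\e\min(1,|\bX-\bY|)$.

\begin{proof}[Proof of Theorem \ref{thmsphere}]
By Lemma \ref{lemupper}, the error is at most $\delta+2\eta=\epsilon$. By (\ref{eqsizes}), $n=O(d^2\epsilon^{-2})$ and $K=O(d\epsilon^{-2})$. Condition (\ref{eqgrowth}) is trivial here, so the claims on the cost and the tolerance follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmlevy}]
Attach to the points $R_j$ independent copies $(\bU_j,\tilde\bU_j,\hat\bU_j)$ of the coupling in Lemma \ref{lemupper}. We can realize $\bX\sim P_{\rho,\Lambda}$ as
$$\bX=\bX_{\mathrm{small}}+\bX_{\mathrm{large}}+\sum_jR_j\bU_j-\bmu\int_{(r_0,1]}r\,\rho(\rmd r),$$
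where $\e|\bX_{\mathrm{small}}|\leq\epsilon/5$ and $\p(\bX_{\mathrm{large}}\neq\bm0)\leq\epsilon/5$. Given the $R_j$, the vectors $R_j(\tilde\bU_j-\bU_j)$ are independent and centered. Hence
$$\e\Big|\sum_jR_j(\tilde\bU_j-\bU_j)\Big|\leq\delta\sqrt v=\epsilon/5.$$
The probability that $\hat\bU_j\neq\tilde\bU_j$ for some $j$ is at most $2\eta\lambda=\epsilon/5$. Finally, $|\hat\bmu-\bmu|\int_{(r_0,1]}r\rho(\rmd r)\leq2^{-K}\lambda\leq\eta\lambda\leq\epsilon/5$. Adding the five contributions gives $\e\min(1,|\hat\bX-\bX|)\leq\epsilon$.

The expected number of evaluations is at most $60\lambda nK$. By (\ref{eqsizes}), $n=O(d^2v\epsilon^{-2})$ and $K=O(dv\lambda^{1/2}\epsilon^{-2})$, which gives the stated cost and tolerance.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemupper}]
1. In the L\'evy case,
$$|\Psi(\bz)|\leq\frac{|\bz|^2}{2}\int_{(0,1]}r^2\rho(\rmd r)+\int_{(1,\infty)}\min(2,r|\bz|)\rho(\rmd r).$$
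Thus there is a $z_0=z_0(\rho)>0$ with $|\Psi(\bz)|\leq1$ for $|\bz|\leq z_0$, and we require $2h\leq z_0$. At such points $\Re e^{\Psi}\geq e^{-1}\cos1>0.19$. For $\tau\leq0.09$, the principal logarithm of the answer is therefore within $10\tau$ of $\Psi(\bz)$. So the values of $f_\bt$ at the nodes have error at most $\tau':=10(1+2^\beta)\tau$. In the spherical case put $\tau':=\tau$.

Let $D=2K$ and let $Q_\bt$ be the Taylor polynomial of $f_\bt$ at $0$ of degree $D$. By (\ref{eqderiv}), the polynomial $t\mapsto(I_\bt-Q_\bt)(ht)$ is bounded by $\tau'+\bar m_{D+1}h^{D+1}$ at the points $j/D$, $0\leq j\leq D$. The absolute values of the coefficients of the $j$-th Lagrange polynomial for these points sum to at most $2^DD^D/(j!(D-j)!)$. The sum of these bounds over $j$ is $4^DD^D/D!\leq11^D$. Comparing the coefficients of $t^k$, we obtain for $\bt\in S$ and $2\leq k\leq K$
\begin{align}
|\hat M_k(\bt)-M_k(\bt)|\leq\frac{K!\,11^{2K}}{\min_{2\leq l\leq K}|m_l|}\big(\tau'h^{-K}+\bar m_{2K+1}h^{K+1}\big). \label{eqinterp}
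\end{align}
Choose first $h$ and then $\tau$ so small that the right-hand side is at most $\zeta:=2^{-K}/(3d^2)$. Under (\ref{eqgrowth}), the prefactor in (\ref{eqinterp}), $\bar m_{2K+1}$ and $1/\zeta$ are all at most $K^{O(K)}$. In that case $h=K^{-C_1}$ and $\tau=K^{-CK}$ suffice for suitable constants.

By (\ref{eqmean}) and homogeneity, $|\hat\mu_l-\mu_l|\leq d(8+8+2)\zeta/6=3d\zeta$, so $|\hat\bmu-\bmu|\leq2^{-K}$. Now use $\sum_{k>K}t^k/k!\leq2^{-K}e^{2t}$ and $Z(\bt)\geq e^{-|\bt|}$. For $|\bt|\leq T+1$ they give
$$|\hat Z(\bt)-Z(\bt)|\leq2^{-K}\big(e^{|\bt|}+e^{2|\bt|}\big)\leq2^{1-K}e^{3(T+1)}Z(\bt)\leq\omega Z(\bt),$$
where the last step follows from $e^3<2^5$ and (\ref{eqparam}).

2. By symmetry, $c_d=\int\cosh(v_1)\,\rmd\sigma\in[1,2]$ and $c_da_d=\int v_1\sinh(v_1)\,\rmd\sigma$. Since $t^2\leq t\sinh t\leq2t^2$ on $[-1,1]$ and $\int v_1^2\,\rmd\sigma=1/d$, we have $1/(2d)\leq a_d\leq2/d$.

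Let $\bU$ and $(\bt_j)$ be as in Section \ref{secconstr}, and set $\tilde\bU:=\bt_n/(na_d)$. Given $\bU$, the process $\bt_j-ja_d\bU$ has i.i.d.\ centered increments with second moment $1-a_d^2\leq1$. Hence $\e[\tilde\bU\mid\bU]=\bU$ and $\e|\tilde\bU-\bU|^2\leq4d^2/n\leq\delta^2$. Doob's maximal inequality gives
$$\p\Big(\max_{j\leq n}|\bt_j|>T\Big)\leq\p\Big(\max_{j\leq n}|\bt_j-ja_d\bU|>\sqrt{n/\eta}\Big)\leq\eta.$$

If $|\bt|\leq T$, part 1 and $\omega\leq1/25$ show that the acceptance probabilities of Algorithm \ref{alg1} lie in
\begin{align}
\Big[\frac{1-\omega}{3e(1+\omega)},\ \frac{e(1+\omega)}{3(1-\omega)}\Big]\subset\Big[\frac19,1\Big]. \label{eqaccept}
\end{align}
The accepted step therefore has a $\sigma$-density proportional to $\hat Z(\bt+\bv)$. This density is at least $(1-\omega)/(1+\omega)\geq1-2\omega$ times the density (\ref{eqstep}). Couple the steps of the algorithm maximally with those of $(\bt_j)$, as long as the two walks agree and have not left the ball of radius $T$. This yields $\p(\hat\bU\neq\tilde\bU)\leq2\omega n+\eta\leq2\eta$.

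3. By (\ref{eqaccept}), at most $9n$ proposals are made in expectation, and each needs one new value of $\hat Z$. The vector $\hat\bmu$ needs at most $3d^2\leq n$ rays. The total is at most $10n\cdot2(2K+1)\leq60nK$.
\end{proof}

\section{Proof of Theorem \ref{thmstable}}
\label{applower}

We construct a random spectral measure. It is concentrated near exponentially many hidden directions, which are concealed by random weights of small total mass.

Let $\cG:=\{-1,0,1\}^d$, and let $\nu(\bx)$ be the number of zero coordinates of $\bx\in\cG$. Put
$$\pi(\bx):=2^{\nu(\bx)}4^{-d},\qquad\Vert F\Vert_\pi^2:=\sum_{\bx\in\cG}\pi(\bx)F(\bx)^2,\qquad\cH:=\{\bx\in\cG:\nu(\bx)=\lfloor d/2\rfloor\}.$$
Thus $\pi$ is the law of the sum of two independent uniform points of $\{-\frac12,\frac12\}^d$, and $\sum_{\bx}\sqrt{\pi(\bx)}=(1+2^{-1/2})^d$. In this section we set
$$J:=\lceil2.5^d\rceil,\qquad N:=\lceil1.06^d\rceil,\qquad D:=4d^3,\qquad\kappa:=d^{-2}(1+2^{-1/2})^{-d}.$$
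Let the hidden points $\bx_1,\ldots,\bx_J$ be uniform on $\cH$ and let $(\xi_{\bx})_{\bx\in\cG}$ be standard normal, all independent. Define the weights
\begin{align}
w_{\bx}:=\frac{\#\{j:\bx_j=\bx\}}{J}+\kappa\sqrt{\pi(\bx)}\,(d+\xi_{\bx}). \label{eqweights}
\end{align}
The event $E:=\{\max_{\bx}|\xi_{\bx}|\leq d\}$ has probability at least $1-2\cdot3^de^{-d^2/2}$. On $E$, the second terms in (\ref{eqweights}) are non-negative and sum to at most $2/d$. In particular, $0\leq w_{\bx}\leq2$.

Next, we smooth the grid so that exact evaluations only depend on polynomials of degree at most $D$. Let $\gamma$ be the standard Gaussian measure on $\R^d$, and define $H_k$ by
\begin{align}
\exp\big(td\,\bx\tp\by-t^2d^2|\bx|^2/2\big)=\sum_{k\geq0}\frac{t^k}{k!}H_k(\bx,\by). \label{eqhermite}
\end{align}
The $H_k(\bx,\cdot)$ are scaled Hermite polynomials. They are orthogonal in $L_2(\gamma)$, with squared norms $k!(d|\bx|)^{2k}$. Let $e_{\bx}(\by)$ be the value of (\ref{eqhermite}) at $t=1$, so that $e_{\bx}\gamma$ is the Gaussian law with mean $d\bx$ and identity covariance. Let $p_{\bx}:=\sum_{k\leq D}H_k(\bx,\cdot)/k!$, and put
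$$\Gamma(\rmd\by):=\sum_{\bx\in\cG}\big(w_{\bx}p_{\bx}(\by)+2|e_{\bx}(\by)-p_{\bx}(\by)|\big)\gamma(\rmd\by).$$
On $E$, define $\Lambda$ by mapping $|\by|^\alpha\Gamma(\rmd\by)$ to $S$ under $\by\mapsto\by/|\by|$, symmetrizing, and normalizing to total mass one. Finally, for $\bx\in\cH$ write $\bar\bx:=\bx/|\bx|$ and
$$A(\bx):=\Big\{\by\neq\bm0:\ \min_{\pm}\big|\by/|\by|\pm\bar\bx\big|\leq1/20\Big\}.$$

We again state a lemma and defer its proof to the end of the section.

\begin{lem}
\label{lemlower}
As $d\to\infty$, the following holds.
\begin{enumerate}
\item On $E$, $\Gamma$ is non-negative and $\Lambda$ is well defined. Uniformly on $E$, $\Lambda$ gives mass $1-o(1)$ to the points within distance $3d^{-1/2}$ of $\{\pm\bar\bx_1,\ldots,\pm\bar\bx_J\}$.
\item Let $F_0:\cG\to\R$ depend only on $|\bx|$. For $1\leq k\leq N$, let $F_k(\bx)=q_k(\bz_k\tp\bx)$, with $\bz_k\in\R^d$ and a real polynomial $q_k$ of degree at most $D$. Then, for every $F$ in the span of $F_0,\ldots,F_N$ and all $\bx,\bx'\in\cH$,
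$$|F(\bx)-F(\bx')|^2\leq16N(D+1)2^d\,\Vert F\Vert_\pi^2.$$
\item Let $\bY$ be the output of an algorithm that makes at most $N$ exact evaluations of the characteristic function of $P_{\rho,\Lambda}$. Then $\p\big(E\cap\{\bY\in\bigcup_jA(\bx_j)\}\big)=o(1)$, uniformly over all such algorithms.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thmstable}]
\emph{Lower bound.} Choose $B_0\geq1$ with $\rho((B_0,\infty))\leq1/4$, and put
\begin{gather*}
B:=1+2\Big(\int_{(0,B_0]}r^2\rho(\rmd r)\Big)^{1/2},\qquad R:=\max(B_0,80B),\\
\lambda_*:=\rho((R,2R])>0,\qquad\epsilon_0:=\lambda_*e^{-\lambda_*}/10.
\end{gather*}
Fix an outcome in $E$. Let $\mathcal C:=\{t\bar\bx_j:|t|\geq R,\ j\leq J\}$ and consider the test function
$$f(\by):=\big(1-\dist(\by,\mathcal C)/(2B)\big)_+.$$
It is $1$-Lipschitz with values in $[0,1]$. For non-zero vectors, $|\by/|\by|-\by'/|\by'||\leq2|\by-\by'|/|\by'|$. Since $4B/R\leq1/20$, it follows that $f$ vanishes outside $\bigcup_jA(\bx_j)$.

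Write $\bX\sim P_{\rho,\Lambda}$ as $\bX_0+\bX_1$, where $\bX_1$ is the sum of the jumps with $r\in(R,2R]$ and $\bX_0$ is independent of $\bX_1$. As $\Lambda$ is symmetric, the contribution of the jumps with $r\leq B_0$ is centered. By Chebyshev's inequality, its norm exceeds $B$ with probability at most $1/4$. The probability that $\bX_0$ contains any other jump is also at most $1/4$. Hence $\p(|\bX_0|\leq B)\geq1/2$.

By part 1 of Lemma \ref{lemlower}, with probability $(1-o(1))\lambda_*e^{-\lambda_*}$ the vector $\bX_1$ is a single jump that lies within $6Rd^{-1/2}$ of $\mathcal C$. If both events occur and $d$ is large, then $\dist(\bX,\mathcal C)\leq3B/2$ and $f(\bX)\geq1/4$. Therefore
$$\e f(\bX)\geq(1-o(1))\lambda_*e^{-\lambda_*}/8=\tfrac54\epsilon_0-o(1).$$

Suppose that an algorithm has error at most $\epsilon_0$ and makes at most $1.05^d$ evaluations in expectation, for every symmetric spectral measure. Stop it with output $\bm0$ if it asks for more than $N$ evaluations, and call the resulting output $\bY$. By Markov's inequality, this changes the output with probability at most $(1.05/1.06)^d$. For every outcome in $E$, the probability over the seed therefore satisfies
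$$\p\Big(\bY\in\bigcup_jA(\bx_j)\Big)\geq\e f(\bY)\geq\epsilon_0/4-o(1).$$
Since $\p(E)\to1$, this contradicts part 3 of Lemma \ref{lemlower} for large $d$.

\emph{Upper bound.} We use Monte Carlo Fourier inversion. By the L\'evy--It\^o decomposition, there is an $L=L(\rho,\epsilon)\geq1$ with $\p(|\bX|>L-1)\leq\epsilon$ for all $d$ and $\Lambda$. Let $p$ be the density of $\bX+\epsilon d^{-1/2}\bm G$, where $\bm G\sim\gamma$ is independent of $\bX$. This law is within $\epsilon$ of $P_{\rho,\Lambda}$ in $\bl$, and it gives mass at least $1-2\epsilon$ to the centered ball $\mathcal B$ of radius $L$. For $\bW$ distributed as $\epsilon^{-1}d^{1/2}\bm G$, the inversion formula reads
$$p(\by)=\Big(\frac{d}{2\pi\epsilon^2}\Big)^{d/2}\e\,\Re\big(e^{\Psi(\bW)}e^{-i\bW\tp\by}\big).$$
Let $\hat p$ be obtained by replacing the expectation by an average over $N'$ independent copies of $\bW$. The volume of $\mathcal B$ is at most $(2\pi eL^2/d)^{d/2}$, so
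$$\e\int_{\mathcal B}|\hat p-p|\leq(\sqrt eL/\epsilon)^d/\sqrt{N'}\leq\epsilon\qquad\text{for }N'=\lceil\epsilon^{-2}(eL^2/\epsilon^2)^d\rceil.$$
Thus $q:=\max(\hat p,0)\id_{\mathcal B}$ satisfies $\e\Vert q-p\Vert_1\leq3\epsilon$. Return a draw from $q/\Vert q\Vert_1$, or $\bm0$ if $\Vert q\Vert_1=0$. Given $q$, the total variation distance of this law from $p$ is at most $\Vert q-p\Vert_1$. The error is therefore at most $4\epsilon$, and replacing $\epsilon$ by $\epsilon/4$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemlower}]
1. On $E$ we have $0\leq w_{\bx}\leq2$. Hence $\Gamma=\sum_{\bx}w_{\bx}e_{\bx}\gamma+\Gamma'$, where the $\gamma$-density of $\Gamma'$ lies between $0$ and $4\sum_{\bx}|e_{\bx}-p_{\bx}|$. In particular, $\Gamma\geq0$. Since $d^2|\bx|^2\leq d^3$,
$$\Vert e_{\bx}-p_{\bx}\Vert^2_{L_2(\gamma)}\leq\sum_{k>D}\frac{d^{3k}}{k!}\leq2^{-D}e^{2d^3}=(e/4)^{2d^3}.$$
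Also $\int|\by|^{2\alpha}\rmd\gamma\leq1+\int|\by|^4\rmd\gamma=(d+1)^2$. The Cauchy--Schwarz inequality gives $\int|\by|^\alpha\rmd\Gamma'\leq4\cdot3^d(d+1)(e/4)^{d^3}=o(1)$.

Let $\ell\geq d^{3/2}/\sqrt2$ be the common value of $d|\bx|$ on $\cH$. By Jensen's inequality, $\int|\by|^\alpha e_{\bx}\rmd\gamma$ is at most $(\ell^2+d)^{\alpha/2}$ for $\bx\in\cH$, and at most $(2\ell)^\alpha$ for every $\bx\in\cG$. Therefore
$$\int|\by|^\alpha\Gamma(\rmd\by)\leq(\ell^2+d)^{\alpha/2}+\frac2d(2\ell)^\alpha+o(1)=(1+o(1))\ell^\alpha.$$
On the other hand, $e_{\bx_j}\gamma$ gives mass at least $1-1/d$ to the ball of radius $d$ around $d\bx_j$. On this ball, $|\by|\geq\ell-d$ and $|\by/|\by|-\bar\bx_j|\leq2d/\ell\leq3d^{-1/2}$. The union of these balls thus has mass at least $(1-1/d)(\ell-d)^\alpha=(1-o(1))\ell^\alpha$ under $|\by|^\alpha\Gamma(\rmd\by)$. This proves the claim.

2. For $G:\cG\to\R$, consider the matrix
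$$\mathbf M_G:=\big(G(\bm a+\bm b)\big)_{\bm a,\bm b\in\{-1/2,1/2\}^d}.$$
Its Frobenius norm is $2^d\Vert G\Vert_\pi$. For $\bx\in\cG$, let $\mathbf E_{\bx}$ be the matrix with entries $\id_{\{\bm a+\bm b=\bx\}}$. It has $2^{\nu(\bx)}$ non-zero entries, at most one in each row and each column, so its operator norm is $1$. By the duality of the nuclear and operator norms and the Cauchy--Schwarz inequality for the singular values,
\begin{align}
2^{\nu(\bx)}|G(\bx)|=|\operatorname{tr}(\mathbf E_{\bx}\tp\mathbf M_G)|\leq\sqrt{\rank\mathbf M_G}\;2^d\Vert G\Vert_\pi. \label{eqrank}
\end{align}

There is a signed permutation $\Pi$ of the coordinates with $\Pi\bx=\bx'$. It preserves $\pi$ and $F_0$. Thus $G:=F-F\circ\Pi$ satisfies $\Vert G\Vert_\pi\leq2\Vert F\Vert_\pi$, and $G$ is a sum of at most $2N$ functions of the form $q(\bz\tp\,\cdot)$ with $\deg q\leq D$. Taylor's formula
$$q(\bz\tp\bm a+\bz\tp\bm b)=\sum_{k=0}^D(\bz\tp\bm a)^k\,q^{(k)}(\bz\tp\bm b)/k!$$
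shows that $\rank\mathbf M_G\leq2N(D+1)$. Since $4^{d-\nu(\bx)}\leq2^{d+1}$ on $\cH$, the claim follows from (\ref{eqrank}).

3. \emph{What an evaluation reveals.} As $\Lambda$ is symmetric, there is a constant $c'=c'(\alpha,c)>0$ such that, on $E$,
\begin{align}
\Psi(\bz)=-c'\int_S|\bz\tp\bu|^\alpha\Lambda(\rmd\bu)=-c'\,\frac{\int|\bz\tp\by|^\alpha\Gamma(\rmd\by)}{\int|\by|^\alpha\Gamma(\rmd\by)}. \label{eqratio}
\end{align}
The second equality is where exact self-similarity is used. Up to additive terms that do not depend on the weights, the denominator is $\sum_{\bx}w_{\bx}F_0(\bx)$ and the numerator is $\sum_{\bx}w_{\bx}F^{\bz}(\bx)$, where
$$F_0(\bx):=\int|\by|^\alpha p_{\bx}\,\rmd\gamma,\qquad F^{\bz}(\bx):=\int|\bz\tp\by|^\alpha p_{\bx}\,\rmd\gamma.$$
By rotation invariance, $F_0$ depends only on $|\bx|$. Integrating (\ref{eqhermite}) against $|\bz\tp\by|^\alpha\gamma(\rmd\by)$ gives $\int|\bz\tp\by+td\,\bz\tp\bx|^\alpha\gamma(\rmd\by)$, which for fixed $\bz$ is a function of $t\bz\tp\bx$. Its coefficient of $t^k$ is therefore a constant multiple of $(\bz\tp\bx)^k$. Hence $F^{\bz}$ is a polynomial of degree at most $D$ in $\bz\tp\bx$.

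We may assume that the algorithm makes exactly $N$ evaluations, at $\bz_1,\ldots,\bz_N$, and we write $F_k:=F^{\bz_k}$. We reveal to it the numbers $\sum_{\bx}w_{\bx}F_k(\bx)$ for $k=0,\ldots,N$ in turn, from which it computes its answers by (\ref{eqratio}). This also defines its run outside $E$, where we let it output $\bm0$ if a step is undefined. It suffices to bound $\p(\bY\in\bigcup_jA(\bx_j))$ for this extended algorithm and a fixed seed.

\emph{The law of the observations.} Apply the Gram--Schmidt procedure in $L_2(\pi)$ to $F_0,\ldots,F_N$. Call the results $G_0,\ldots,G_N$, with $G_k:=0$ if $F_k$ is in the span of its predecessors. By (\ref{eqweights}), the first $k+1$ revealed numbers can be computed from $O_0,\ldots,O_k$, where
$$O_k:=\frac{1}{J\kappa}\sum_{j=1}^JG_k(\bx_j)+\sum_{\bx\in\cG}\sqrt{\pi(\bx)}\,G_k(\bx)\xi_{\bx}.$$
If $G_k=0$, we instead let $O_k$ be a new independent standard normal variable. Then $G_k$ is a function of $O_0,\ldots,O_{k-1}$, and $\bY$ is a function of $O_0,\ldots,O_N$. These functions do not depend on the hidden points. The non-zero vectors among the $\sqrt\pi\,G_k$ are orthonormal in $\R^{\cG}$. By rotation invariance of the Gaussian vector $(\xi_{\bx})$ and induction on $k$, given the hidden points and $O_0,\ldots,O_{k-1}$, the variable $O_k$ is normal with mean $(J\kappa)^{-1}\sum_jG_k(\bx_j)$ and variance $1$.

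\emph{Replacing one hidden point.} Let $Q$ be the law of $(O_0,\ldots,O_N)$ given $\bx_1,\ldots,\bx_J$. Let $Q'$ be this law after $\bx_1$ is replaced by some $\bx'\in\cH$. Then
$$\frac{\rmd Q}{\rmd Q'}=\exp\Big(\sum_kb_k\chi_k-\frac12\sum_kb_k^2\Big),\qquad b_k:=\frac{G_k(\bx_1)-G_k(\bx')}{J\kappa},$$
where $\chi_k$ is $O_k$ minus its conditional mean under $Q'$. Under $Q'$, the $\chi_k$ are i.i.d.\ standard normal, and $b_k$ is determined by $\chi_0,\ldots,\chi_{k-1}$. The function $F:=\sum_kb_kG_k$ satisfies $\Vert F\Vert_\pi^2=\sum_kb_k^2$ and $F(\bx_1)-F(\bx')=J\kappa\sum_kb_k^2$. By part 2, for every sequence of observations,
$$\sum_kb_k^2\leq\frac{16N(D+1)2^d}{J^2\kappa^2}\leq16N(D+1)d^4\Big(\frac{2(1+2^{-1/2})^2}{6.25}\Big)^d\leq\frac1d$$
for large $d$. Here we used that the bracket is smaller than $0.933$ and that $1.06\cdot0.933<1$.

The variable $\exp(d\sum_kb_k\chi_k-\frac{d^2}{2}\sum_kb_k^2)$ has mean one under $Q'$. It follows that $\int(\rmd Q/\rmd Q')^d\,\rmd Q'\leq e^{d/2}$, and H\"older's inequality gives
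\begin{align}
Q\big(\bY\in A(\bx_1)\big)\leq\sqrt e\;Q'\big(\bY\in A(\bx_1)\big)^{1-1/d}. \label{eqholder}
\end{align}

\emph{Counting.} If $\bx,\bx''\in\cH$ and $A(\bx)\cap A(\bx'')\neq\emptyset$, then $|\bx\pm\bx''|^2\leq d/100$ for one of the signs. So $\bx''$ differs from $\bx$ or from $-\bx$ in at most $d/100$ coordinates. A fixed $\by$ therefore belongs to $A(\bx)$ for at most
$$2\sum_{k\leq d/100}\binom dk2^k\leq2\cdot200^{d/100}\Big(1+\frac{2}{200}\Big)^d\leq2\cdot1.07^d$$
points $\bx\in\cH$. Since $|\cH|\geq2^{3d/2}/(d+1)$, these form a fraction of at most $2(d+1)\,0.38^d$ of $\cH$.

Fix $\bx'$ and average (\ref{eqholder}) over the hidden points. The law $Q'$ does not depend on $\bx_1$, so the average of $Q'(\bY\in A(\bx_1))$ is at most $2(d+1)\,0.38^d$. Jensen's inequality yields $\p(\bY\in A(\bx_1))\leq2\sqrt e\,(d+1)\,0.38^{d-1}$. The same bound holds for each $\bx_j$. Since $2.5\cdot0.38=0.95$, a union bound gives
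$$\p\Big(\bY\in\bigcup_{j=1}^JA(\bx_j)\Big)=O\big(d\cdot0.95^d\big)=o(1).$$
\end{proof}

\section{Proof of Proposition \ref{propprec}}
\label{appprec}

Suppose that such an algorithm exists, and put $\tau:=1.05^{-d}$. Stopping it after $3^d$ evaluations, with output $\bm0$, increases its error by at most $(2/3)^d$. Let $\Lambda$ be the empirical measure of $J:=\lceil1.2^d\rceil$ independent points $\bu_j\sim\sigma$. Consider the black box that returns $\Phi_\sigma(\bz)$ if $|\Phi_\sigma(\bz)-\Phi_\Lambda(\bz)|\leq\tau$, and $\Phi_\Lambda(\bz)$ otherwise. It has tolerance $\tau$ for $\Lambda$.

Run the stopped algorithm with the same seed on this black box and on $\Phi_\sigma$. The evaluation points and the output $\bY$ of the second run are independent of $\Lambda$. By Hoeffding's inequality for the real and imaginary parts, the two runs differ with probability at most $3^d\cdot4\exp(-J\tau^2/4)$. This is $o(1)$, because $J\tau^2\geq1.08^d$.

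If $|\bY-\bu_j|\leq1/2$, then $\bu_j\tp\bY/|\bY|\geq\sqrt3/2$. The cap $\{\bu\in S:u_1\geq t\}$ has $\sigma$-measure at most $e^{-dt^2/2}$ for $0\leq t<1$ \cite[Lemma 2.2]{ball}. Hence $\bY$ is within $1/2$ of some $\bu_j$ with probability at most $Je^{-3d/8}=o(1)$. The test function $\by\mapsto(1/2-\min_j|\by-\bu_j|)_+$ has integral $1/2$ under $\Lambda$. Averaged over $\Lambda$, the error is therefore at least $1/2-o(1)$, which is a contradiction for large $d$. \qed

\end{document}
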